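\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage[capitalise,noabbrev]{cleveref}

\newcommand{\NW}{\mathrm{NW}}
\newcommand{\PoF}{\mathrm{PoF}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\bl}{\mathrm{bl}}

\begin{document}
\title{The Nash Price of EFX for Additive Valuations on Simple Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask how much Nash welfare must be given up to obtain envy-freeness up to any item (EFX) for additive graphical valuations. Here the agents are the vertices of a simple graph, the items are its edges, and an edge has value only for its endpoints. For general additive valuations, the worst-case loss tends to a factor of $2$ when items may be discarded. For graphical valuations, nothing is lost if the utilities are binary. We show that for arbitrary additive utilities on simple graphs, the price of EFX with respect to Nash welfare tends to $(9/2)^{1/4}\approx1.4565$ as the number $n$ of agents grows. It is at most $2^{1/n}(9/2)^{1/4}$, and it never exceeds $\sqrt3$. If one item may be left unallocated, then the worst-case price over all $n$ is exactly $(9/2)^{1/4}$, and discarding more items does not improve it. The upper bounds come from a polynomial-time procedure that turns any given allocation of positive Nash welfare into an EFX allocation within the stated factors.
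\end{abstract}

\section{Introduction}

When indivisible items are shared among agents, the outcome should be both fair and efficient. Envy cannot always be avoided, and a leading substitute for envy-freeness is \emph{envy-freeness up to any item} (EFX)~\cite{CKM,PR}: envy towards a bundle must disappear once any one item is removed from it. A standard measure of efficiency is \emph{Nash welfare}, the geometric mean of the utilities. The two goals are in conflict. Caragiannis, Gravin and Huang~\cite{CGH} showed that $n$ agents with additive valuations always have a partial EFX allocation within a factor $2^{1-1/n}$ of the maximum Nash welfare, and that this factor is optimal. Their allocation may discard many items.

\emph{Graphical valuations}, due to Christodoulou et al.~\cite{CFKS}, always admit a complete EFX allocation. The agents are the vertices of a simple graph, and each item is an edge that only its endpoints can value. However, EFX may require handing edges to agents who have no use for them. Misra and Sethia~\cite{MS} studied the cost of this waste. For binary utilities, they proved that the price of EFX is $1$ for utilitarian, egalitarian and Nash welfare. For $\{0,1,d\}$-utilities, they showed that the utilitarian price is unbounded, and they left the other welfare notions open beyond the binary case.

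In a simple graph, two agents compete for at most one item. We ask whether this alone breaks the factor-$2$ barrier for Nash welfare, and if so, which constant takes its place. The answer is
\[
\gamma:=(9/2)^{1/4}\approx 1.4565 .
\]

\paragraph{Our Contributions.} All the results below concern additive valuations on simple graphs.

\begin{itemize}
\item Any allocation can be converted in polynomial time into an EFX partial orientation that keeps a $1/\gamma>0.686$ fraction of its Nash welfare (\Cref{thm:partial}). To our knowledge, the best earlier guarantee for this class was the general fraction $2^{-(1-1/n)}$ of~\cite{CGH}, which tends to $1/2$.

\item Any EFX partial orientation with positive utilities can be turned into an EFX allocation of all items but at most one, with no loss of Nash welfare. It can be turned into a complete EFX allocation with a loss of at most a factor $2^{1/n}$ (\Cref{thm:complete}).

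\item The constant $\gamma$ cannot be improved, even if any number of items may be discarded and the graph has maximum degree four (\Cref{thm:lower}). Hence the price of complete EFX allocations tends to $\gamma$. The worst-case price is exactly $\gamma$ when one item may be left over (\Cref{cor:price}).

\item If the maximum Nash welfare is positive, a complete EFX allocation within a factor $2.12\cdot2^{1/n}$ of it can be found in polynomial time (\Cref{cor:algorithm}).
\end{itemize}

\paragraph{Additional Related Work.} The existence of EFX allocations has been extended from graphs to multigraphs~\cite{AAM}. The structure and complexity of EFX orientations are studied in~\cite{CFKS,ZM,KNP}. Feldman et al.~\cite{FMP} determined the optimal trade-off between approximate EFX and Nash welfare for partial allocations under general additive valuations. They obtain complete allocations that are $\alpha$-EFX for $\alpha\le0.618$.

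The price of fairness goes back to~\cite{BFT,CKKK}. Lim et al.~\cite{LNT} bound the price of EFX for generalized means, including Nash welfare, when there are at most $n+3$ items. On graphs, Li et al.~\cite{LSW} determine the utilitarian price of PROPm, a relaxation of proportionality.

Our proofs use several known ideas. Paying for one agent's halved utility with an envious agent's doubled utility is central to~\cite{CGH}. Letting vertices pick their best remaining edges, and leaving spare edges with unenvied vertices, come from~\cite{CFKS}. We also rotate envy cycles as in~\cite{LMMS}, and we trade with the unallocated items and shift bundles along envy paths as in~\cite{CKMS}.

\section{Preliminaries}

\paragraph{Graphical Allocation Instance.} An instance consists of a simple graph $G=(V,E)$, with $n$ vertices (agents) and $m$ edges (items), and an additive valuation $u_i:2^E\to\mathbb R_{\ge0}$ for each $i\in V$. We require $u_i(g)=0$ whenever the edge $g$ is not incident to $i$. The two endpoints of an edge may value it differently, and either value may be zero. In statements about running time, the values are rational. For each $i$, we fix a strict order $\succ_i$ on her incident edges such that $u_i(g)>u_i(h)$ implies $g\succ_i h$. The word ``best'' refers to this order.

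A \emph{partial allocation} $\Phi=(\Phi_i)_{i\in V}$ is a family of disjoint subsets of $E$. It is \emph{complete}, or simply an \emph{allocation}, if it covers $E$. It is a \emph{(partial) orientation} if every agent holds only incident edges.

\paragraph{Fairness Notions.} Agent $i$ \emph{envies} $j$ if $u_i(\Phi_j)>u_i(\Phi_i)$. A partial allocation is \emph{EFX} if $u_i(\Phi_i)\ge u_i(\Phi_j\setminus\{g\})$ for all $i,j$ and all $g\in\Phi_j$. As in~\cite{CFKS,MS}, this includes items $g$ that $i$ values at zero. We use the following standard observation throughout (cf.~\cite{CFKS,ZM}).

\begin{lemma}\label{lem:basic}
Every EFX partial allocation $\Phi$ satisfies the following condition: if $g\in\Phi_j$ and $u_i(g)>u_i(\Phi_i)$ for some $i$, then $\Phi_j=\{g\}$. Conversely, every partial orientation that satisfies this condition is EFX.
\end{lemma}

\begin{proof}
If $\Phi_j$ contained another item, removing it would leave $i$ envious. For the converse, $G$ is simple, so in a partial orientation $i$ values at most one edge of any other bundle. By the condition, every envied bundle is then a single edge. \qed
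\end{proof}

\paragraph{Welfare Notions and Price of Fairness.} The \emph{Nash product} of $\Phi$ is $\Pi(\Phi)=\prod_iu_i(\Phi_i)$, and its Nash welfare is $\NW(\Phi)=\Pi(\Phi)^{1/n}$. The price of EFX with respect to Nash welfare is
\[
\PoF(n)=\sup\ \frac{\max\{\NW(\Phi):\Phi\text{ complete}\}}{\max\{\NW(\Phi):\Phi\text{ complete and EFX}\}},
\]
where the supremum is over the $n$-agent instances with a positive numerator. We write $\PoF^-(n)$ for the variant in which the EFX allocation may leave one item unallocated. The constant $\gamma$ enters the upper bound through the identity
\[
\gamma^2=\sqrt2+1/\sqrt2 .
\]

\section{EFX Orientations with High Nash Welfare}

Fix an allocation $\Phi$ with $\Pi(\Phi)>0$. Moving an edge from a non-endpoint to an endpoint hurts nobody, so we assume that $\Phi$ is an orientation. We say that $i$ \emph{owns} the edges of $\Phi_i$.

We will see that welfare needs to be given up only when two agents have the same best available edge. We first put a price on each way of settling such disputes, and then find a cheap way to settle all of them.

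\paragraph{Schedules.} We award edges to their endpoints one at a time. A vertex that has been awarded an edge is a \emph{winner}, and that edge is her \emph{target} $\tau_i$. The target of a non-winner is her best incident edge that has not been awarded. If there is none, it is a private dummy item of value $0$, ranked last. A non-winner $i$ \emph{points to} $j$ if $\tau_i=ij$. A \emph{clash} is an edge whose endpoints are non-winners pointing to each other.

A \emph{schedule} is a sequence of awards, each of which gives a current clash to one of its endpoints. An award changes only the target of the endpoint that loses. A schedule is \emph{final} if it leaves no clash.

For an edge $g$ owned by $i$, let
\[
L(g)=\{h\in\Phi_i:h\preceq_i g\},\qquad \beta_g=u_i(g)/u_i(L(g)),
\]
with $\beta_g=0$ if the denominator is zero. Awarding $g$ to its owner has weight $\beta_g$, and awarding it to the other endpoint has weight $1-\beta_g$. The \emph{weight} $w(\sigma)$ of a schedule $\sigma$ is the product of the weights of its awards.

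\begin{lemma}\label{lem:realize}
Given a final schedule $\sigma$, an EFX partial orientation $\Psi$ with $\Pi(\Psi)\ge w(\sigma)\,\Pi(\Phi)$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Let $\tau_i$ be the targets after $\sigma$, and put $\mu_i=u_i(\tau_i)$. The targets are pairwise distinct because $\sigma$ is final. Moreover, for every edge $g=ij$,
\begin{equation}\label{eq:lost}
g\succ_i\tau_i\quad\Longleftrightarrow\quad g\text{ was awarded to }j .
\end{equation}
Indeed, the target of $i$ starts at the top of her order and moves down one place exactly when it is awarded to its other endpoint.

\paragraph{Paying for the awards.} If $i$ is a winner who owns $\tau_i$, let $Z_i=\{\tau_i\}$. Otherwise, let $Z_i=\{h\in\Phi_i:h\preceq_i\tau_i\}$. By \eqref{eq:lost}, the awarded edges of $\Phi_i$ are those above $\tau_i$, all of which $i$ lost, together with $\tau_i$ if she owns it and won it. For $g\in\Phi_i$ we have
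\[
(1-\beta_g)\,u_i(L(g))=u_i(L(g)\setminus\{g\}),\qquad \beta_g\,u_i(L(g))=u_i(g).
\]
So the weights of the awarded edges of $\Phi_i$ telescope to $u_i(Z_i)/u_i(\Phi_i)$. Hence $\Pi(Z)=w(\sigma)\,\Pi(\Phi)$. It remains to reach EFX from $Z$ without decreasing the Nash product.

\paragraph{Construction.} We grow a set $W$ of vertices that claim their targets, starting from $W=\emptyset$. Write $R_i=Z_i\setminus\{\tau_j:j\in W\}$. While some $i\notin W$ has $u_i(R_i)<\mu_i$, add her to $W$. A vertex whose target is a dummy never joins $W$. Neither does a vertex with $\tau_i\in Z_i$, as the targets are distinct. When the process stops, let
\[
\Psi_i=\begin{cases}
R_i&\text{if }i\notin W,\\
\{\tau_i\}&\text{if }i\in W\text{ is a winner},\\
R_i\cup\{\tau_i\}&\text{if }i\in W\text{ is a non-winner}.
\end{cases}
\]
This is a partial orientation with $u_i(\Psi_i)\ge\mu_i$ for all $i$.

\paragraph{Fairness.} Suppose $g=ij\in\Psi_j$ and $u_i(g)>u_i(\Psi_i)$. Then $g\succ_i\tau_i$, so $j$ won $g$ by \eqref{eq:lost}. If $j$ owns $g$, then $\Psi_j=Z_j=\{g\}$. If not, then $g\notin R_j$, so $j\in W$ and again $\Psi_j=\{g\}$. By \Cref{lem:basic}, $\Psi$ is EFX.

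\paragraph{Welfare.} Let $\rho_i=u_i(R_i)$ and $d_i=|Z_i\setminus R_i|$ at the end of the process. The sets $R_i$ only shrink, so $\rho_i<\mu_i$ exactly when $i\in W$. Each edge of $Z_i$ is worth at most $\mu_i$ to $i$, so $u_i(Z_i)\le\rho_i+d_i\mu_i$.

Let $W'$ be the set of non-winners in $W$. If $i\notin W'$, then $u_i(\Psi_i)=\max\{\rho_i,\mu_i\}$, and
\[
u_i(Z_i)\le(d_i+1)\,u_i(\Psi_i)\le2^{d_i}u_i(\Psi_i).
\]
If $i\in W'$, then $u_i(\Psi_i)=\rho_i+\mu_i$, and
\[
u_i(Z_i)\le2^{d_i-1}u_i(\Psi_i).
\]
This follows from $\rho_i<\mu_i$ when $d_i=0$, and from $d_i\le2^{d_i-1}$ when $d_i\ge1$.

The target $ij$ of a winner $j\in W$ is not in $Z_j$, and by \eqref{eq:lost} it is not in $Z_i$ either. So only the vertices of $W'$ remove edges from the sets $Z_i$, which gives $\sum_id_i\le|W'|$. Multiplying the inequalities above yields $\Pi(Z)\le\Pi(\Psi)$. \qed
\end{proof}

Always choosing the heavier award guarantees a final schedule of weight at least $2^{-(n-1)}$, which recovers the bound of~\cite{CGH}. To do better, we postpone decisions. We keep up to two alternatives for each group of vertices, and we use the second one to avoid later clashes.

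\begin{lemma}\label{lem:schedule}
A final schedule of weight at least $\gamma^{-n}$ exists and can be found in polynomial time.
\end{lemma}

\begin{proof}
An \emph{option} on a set $T\subseteq V$ is a pair $(\sigma,s)$ such that:
\begin{itemize}
\item $\sigma$ is a schedule that awards only edges with both endpoints in $T$;
\item $s\in T$ is a non-winner after $\sigma$, called the \emph{survivor};
\item after $\sigma$, following pointers from any non-winner in $T\setminus\{s\}$ leads to a winner without leaving $T\setminus\{s\}$.
\end{itemize}
The \emph{score} of the option is $\gamma^{|T|}w(\sigma)$. The target of a vertex depends only on the awards of her incident edges. So the schedules of options on disjoint sets can be concatenated, and they do not affect each other.

Two options $(\sigma,s)$ and $(\sigma',s')$ on disjoint sets $T$ and $T'$ \emph{collide} if $ss'$ is a clash after $\sigma\sigma'$. Suppose they do, and let $p$ and $p'$ be their scores. We obtain the following options on $T\cup T'$.
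\begin{enumerate}
\item[(a)] Run $\sigma\sigma'$ and award $ss'$ to one endpoint, making the other the survivor. This gives two options, whose scores add up to $pp'$.
\item[(b)] If $(\pi',t')$ is an option on $T'$ with score $q'$ and $t'\ne s'$, then $(\sigma\pi',t')$ is an option with score $pq'$. Indeed, $s$ points to $s'$, who is now a winner or leads to one inside $T'\setminus\{t'\}$.
\item[(c)] Symmetrically, an option $(\pi,t)$ on $T$ with score $q$ and $t\ne s$ gives the option $(\pi\sigma',t)$ with score $qp'$.
\end{enumerate}
These new options have pairwise distinct survivors.

We maintain a partition of $V$ into blocks of two kinds.
\begin{itemize}
\item A \emph{single} block has one \emph{active} option, with score $p\ge\sqrt2$. If $p<\gamma$, it also has a \emph{reserve} option, with a different survivor and score at least $\gamma^2-p$.
\item A \emph{double} block has two active options, with different survivors, whose scores have product at least $1$.
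\end{itemize}
Initially, every vertex forms a single block with the empty schedule, which has score $\gamma$. Whenever active options of two blocks $T$ and $T'$ collide, we merge the blocks. Let $p,p'$ be the scores of the colliding options. Let $q,q'$ be the scores of the other options of $T,T'$, active or reserve, where these exist. Up to symmetry, there are four cases.

\begin{enumerate}
\item \emph{Both blocks are double.} Options (b) and (c) have score product $(pq)(p'q')\ge1$, so they make $T\cup T'$ a double block.

\item \emph{$T$ is single and $T'$ is double.} Take option (b) and the better option in (a). Their score product is at least
\[
pq'\cdot\frac{pp'}2=\frac{p^2}{2}\,p'q'\ge1,
\]
so they give a double block.

\item \emph{Both are single, $p\ge p'$ and $p'<\gamma$.} Take option (b), formed with the reserve of $T'$, and the better option in (a). Their score product is at least
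\[
\frac{p^2p'q'}{2}\ge\frac{(p')^3(\gamma^2-p')}{2}\ge1 .
\]
For the last step, $z^3(\gamma^2-z)$ equals $2$ at $z=\sqrt2$ and increases up to $z=3\gamma^2/4$, which exceeds $\gamma$. We again get a double block.

\item \emph{Both are single and $p,p'\ge\gamma$.} The two options in (a) have scores $z_1\ge z_2$ with $z_1+z_2\ge\gamma^2$. If $z_1\ge\sqrt2$, they give a single block, with the second option in reserve. Otherwise $\gamma^2/2\le z_1<\sqrt2$, so
\[
z_1z_2\ge z_1(\gamma^2-z_1)\ge\sqrt2\,(\gamma^2-\sqrt2)=1,
\]
and they give a double block.
\end{enumerate}

After at most $n-1$ merges, no active options of different blocks collide. Every block has an active option with score at least $1$. Choose one for each block and concatenate their schedules. The result has weight at least $\gamma^{-n}$.

This schedule is final. The pointers from the endpoints of a clash never reach a winner. So both endpoints would be survivors, necessarily of different blocks, and two chosen options would collide.

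Each weight is a product of at most $n$ rationals of polynomial size. Scores can be compared with $1$, $\sqrt2$ and $\gamma$ by taking fourth powers. So the procedure runs in polynomial time. \qed
\end{proof}

Combining \Cref{lem:realize,lem:schedule} gives the main result of this section. If $\Pi(\Phi)=0$, the empty orientation suffices.

\begin{theorem}\label{thm:partial}
Given an additive graphical instance and any allocation $\Phi$, an EFX partial orientation $\Psi$ with $\NW(\Psi)\ge\NW(\Phi)/\gamma$ can be found in polynomial time.
\end{theorem}

\section{Complete EFX Allocations}

We now place the remaining edges. The difficulty is that an agent may value several edges of a bundle once edges go to non-endpoints.

Let $\Psi$ be an EFX partial orientation with $\Pi(\Psi)>0$, and write $\psi_i=u_i(\Psi_i)$. Let $P$ be the \emph{pool} of unallocated edges, $S$ the set of envied vertices, and $U=V\setminus S$. Each $j\in S$ holds a single edge. Its other endpoint is the only vertex that envies $j$, and we call her the \emph{parent} of $j$. An edge is \emph{loose} if no vertex of $S$ holds it. For $t\in U$, let $f_t$ be the best loose edge incident to $t$. It exists because $\Psi_t\neq\emptyset$.

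We call $\Psi$ \emph{tidy} if it has the following properties.
\begin{enumerate}
\item[(T1)] $u_i(g)\le\psi_i$ for every vertex $i$ and every loose edge $g$.
\item[(T2)] Every edge of $P$ has both endpoints in $S$.
\item[(T3)] Following parents from any $j\in S$ leads to a vertex of $U$, denoted $\rt(j)$.
\item[(T4)] $u_j(P)\le\psi_j$ for every $j\in S$.
\item[(T5)] The digraph on $U$ that has an arc $t\to s$ whenever $s\ne t$ holds $f_t$ is acyclic.
\end{enumerate}

When (T3) holds, we can \emph{release} a vertex $j\in S$: every vertex on the path from $j$ to $\rt(j)$, except the root, passes her edge to her parent. This leaves $j$ empty-handed, and each inner vertex of the path holds a single edge that is better than her old one. The root gains an edge that she values more than her entire old bundle.

\begin{lemma}\label{lem:tidy}
An EFX partial orientation with positive utilities can be turned into a tidy one in polynomial time, without decreasing any utility.
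\end{lemma}

\begin{proof}
While some vertex values a pool edge above her bundle, she exchanges her bundle for that edge. This preserves EFX and happens at most $2m$ times, since each vertex takes each incident edge at most once. Now (T1) holds, as it is automatic for edges held by unenvied vertices. From here on, the pool only shrinks and no utility decreases, so (T1) persists.

We repeatedly repair the first property that fails, recomputing $P$, $S$ and $U$ each time.
\begin{itemize}
\item For (T2), give the offending edge to an endpoint in $U$.
\item For (T3), there is a cycle of parents in $S$. Every vertex on it passes her edge to her parent.
\item For (T4), release the offending vertex $j$ and give her the pool edges incident to her.
\item For (T5), every vertex $t$ on a cycle takes $f_t$ from her successor. In exchange she gives up one loose edge, which she ranks below $f_t$.
\end{itemize}
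No utility decreases. Any edge that enters a bundle of size at least two is either loose or was previously held by its other endpoint. In both cases, the other endpoint does not value it above her bundle. So EFX is preserved, by \Cref{lem:basic}.

The repairs of (T2) and (T4) shrink the pool. The other two leave it unchanged, and every vertex involved trades an edge for one that she ranks higher. So at most $mn$ of these occur consecutively. \qed
\end{proof}

The next operation allocates the whole pool at once. Let $\Psi$ be tidy and $j\in S$. Let $F$ be a set of edges incident to $j$ and held by vertices of $U$, such that $u_j(P\cup F)>\psi_j$. The \emph{transfer} $(j,F)$ releases $j$ and gives her $P\cup F$. From now on, $P$, $S$, $U$, $\psi_i$, $f_t$ and looseness always refer to the tidy orientation $\Psi$.

\begin{lemma}\label{lem:transfer}
Apply a transfer, and possibly move some edges with both endpoints in $U$ from one endpoint to the other. If every $t\in U$ ends with utility at least $u_t(f_t)$, then the result is a complete EFX allocation.
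\end{lemma}

\begin{proof}
No vertex of $S$ loses utility. By (T1) and the hypothesis, nobody values a loose edge above her new bundle. The vertices of $S\setminus\{j\}$ hold single edges. The vertices of $U$ hold only incident edges. These are all loose except for the new edge of $\rt(j)$, which was previously held by its other endpoint, a vertex of $S$. So no vertex of $U$ is envied.

It remains to consider the bundle $P\cup F$. A vertex $i\in S\setminus\{j\}$ values it at $u_i(P)\le\psi_i$, by (T4). A vertex of $U$ is incident to at most one of its edges, by (T2), and that edge is loose. So $j$ is not envied. \qed
\end{proof}

\begin{theorem}\label{thm:complete}
Let $\Psi$ be an EFX partial orientation of an additive graphical instance, with $\Pi(\Psi)>0$. Each of the following can be found in polynomial time:
\begin{enumerate}
\item[(i)] an EFX partial allocation with Nash product at least $\Pi(\Psi)$ that leaves at most one edge unallocated, and none if $n\le3$;
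\item[(ii)] a complete EFX allocation with Nash product at least $\Pi(\Psi)/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \Cref{lem:tidy}, we assume that $\Psi$ is tidy. Then $U\ne\emptyset$ by (T3). Say that $j\in S$ \emph{blocks} $t\in U$ if $u_j(P\cup\Psi_t)>\psi_j$. In that case $t$ holds the edge $jt$, by (T4), and $(j,\{jt\})$ is a transfer.

A transfer gives the root an edge worth more than her old bundle. In the Nash product, this gain makes up for one vertex, possibly the root herself, losing up to half of her old utility.

We use the first of the following cases that applies. In Cases 1--5 we obtain a complete EFX allocation with no loss in the Nash product, which proves both parts.

\begin{enumerate}
\item \emph{Some $t\in U$ is not blocked.} Give $P$ to $t$. No vertex of $S$ envies the new bundle, and the vertices of $U$ value $P$ at zero.

\item \emph{Some $s\in U$ holds $f_s$ and is blocked by a vertex $j$ with $js\ne f_s$.} Apply the transfer $(j,\{js\})$. Vertex $s$ keeps $f_s$, which is worth at least as much to her as $js$. So she keeps at least half of her utility, and \Cref{lem:transfer} applies.

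\item \emph{Some vertex of $U$ does not hold her best loose edge.} By (T2), a vertex of $U$ either holds that edge or has an outgoing arc in the digraph of (T5). By acyclicity, there is an arc $t\to s$ such that $s$ holds $f_s$. Since Cases 1 and 2 fail, $f_s$ joins $s$ to a vertex of $S$, so $f_s\ne f_t$. Let $j$ block $t$. Apply the transfer $(j,\{jt\})$ and move $f_t$ from $s$ to $t$. Vertex $t$ loses no utility, while $s$ keeps $f_s$ and at least half of her utility. Again \Cref{lem:transfer} applies.
\end{enumerate}

In the remaining cases, every $t\in U$ holds $f_t$ and is blocked by exactly one vertex $\bl(t)$, the other endpoint of $f_t$.

\begin{enumerate}
\setcounter{enumi}{3}
\item \emph{Some $t\in U$ has $\rt(\bl(t))=t$.} Apply the transfer $(\bl(t),\{f_t\})$. Since $t$ is the root, nobody loses utility, and \Cref{lem:transfer} applies.

\item \emph{The map $\bl$ takes at least three values.} Give each pool edge to some $t\in U$ for which $\bl(t)$ is not an endpoint of that edge. The value of the bundle of $t$ does not change for $\bl(t)$ or for the vertices of $U$. The other vertices of $S$ do not block $t$. So $t$ remains unenvied.

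\item \emph{The map $\bl$ takes at most two values.} Let $x$ be one of them, and put $r=\rt(x)$, $y=\bl(r)$ and $t=\rt(y)$. Since Case 4 fails, $y\ne x$ and $\bl(t)\ne y$. Hence $\bl(t)=x$ and $t\ne r$. In particular, $n\ge4$, $f_t=tx$ and $f_r=ry$.
\end{enumerate}

In Case 6, every pool edge other than $xy$ can be given to $t$ or $r$ by the rule of Case 5. This proves (i). To prove (ii), let $D=\{xy\}$ if $xy$ is a pool edge, and $D=\emptyset$ otherwise. We distinguish four subcases.

\begin{enumerate}
\item[(a)] \emph{Some $j\in S\setminus\{x,y\}$ has $u_j(P\cup\Psi_r\cup\Psi_t)>\psi_j$.} Apply the transfer $(j,F)$, where $F$ consists of the edges of $\Psi_r\cup\Psi_t$ incident to $j$. Vertices $r$ and $t$ keep $f_r$ and $f_t$, so \Cref{lem:transfer} applies and each of them keeps at least half of her utility. The gain of the root makes up for one of these two losses.

\item[(b)] \emph{$u_t((\Psi_t\setminus\{f_t\})\cup\Psi_r)>u_t(f_t)$.} Apply the transfer $(x,\{f_t\})$, and move the edge $rt$ to $t$ if $r$ holds such an edge. Vertex $r=\rt(x)$ loses no utility. The new utility of $t$ is at least $\max\{u_t(f_t),\,\psi_t-u_t(f_t)\}\ge\psi_t/2$. So \Cref{lem:transfer} applies.

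\item[(c)] \emph{$u_y((P\setminus D)\cup\Psi_r\cup\Psi_t)>\psi_y$.} Release both $x$ and $y$. Their paths are disjoint, because their roots differ. Give $y$ all edges of $(P\setminus D)\cup\Psi_r\cup\Psi_t$ incident to her, and give $x$ the rest of $P$ together with $f_t$.

Vertex $x$ receives all her pool edges and blocks $t$, so she gains utility. So do $y$ and the two roots $r$ and $t$, and nobody loses. The bundle of $y$ consists of incident loose edges, so it is unenvied. The bundle of $x$ is contained in $P\cup\{f_t\}$. This bundle and those of $U$ are unenvied exactly as in \Cref{lem:transfer}. All other bundles are single edges.

\item[(d)] \emph{None of the above holds.} Give $t$ the bundle $\{f_t\}\cup D$. Every edge of $\Psi_t$ whose other endpoint lies in $U$ goes to that endpoint. The remaining edges of $\Psi_t\setminus\{f_t\}$, and all of $P\setminus D$, go to $r$.

Only $t$ can lose utility, and she keeps at least half of it because (b) fails. Nobody values a loose edge above her new bundle. The bundle of $t$ has at most two edges, all loose, so removing any one of them eliminates all envy towards $t$. The vertices of $U\setminus\{r,t\}$ hold only incident loose edges, and the vertices of $S$ hold single edges.

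The bundle of $r$ is contained in $(P\setminus D)\cup\Psi_r\cup(\Psi_t\setminus\{f_t\})$. It is not envied by the vertices of $S\setminus\{x,y\}$, by $t$, or by $y$, because (a), (b) and (c) fail, respectively. It is not envied by $x$, who does not block $r$ and values $\Psi_t\setminus\{f_t\}$ at zero. Any $s\in U\setminus\{r,t\}$ can value only the loose edge $sr$ in it. So the allocation is EFX.
\end{enumerate}
In each subcase, the allocation is complete and its Nash product is at least $\Pi(\Psi)/2$. \qed
\end{proof}

\section{EFX and Nash Welfare Maximization}

We now show that $\gamma$ is the right constant. In the construction below, two agents can each receive three units of value, but EFX holds both of them to about two. It also prevents a third agent from doubling her utility. The resulting loss is $\frac32\cdot\frac32\cdot2=\frac92$ for every four agents.

\begin{theorem}\label{thm:lower}
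For every $n\ge8$ and $\delta>0$, there is an additive graphical instance with $n$ agents and an allocation $\Phi$ with $\Pi(\Phi)>0$, such that every EFX partial allocation $\Psi$ satisfies
\[
\Pi(\Psi)\le(2/9+\delta)^{\lfloor n/4\rfloor}\,\Pi(\Phi).
\]
If $4$ divides $n$, the graph has maximum degree four.
\end{theorem}

\begin{proof}
Arrange $k=\lfloor n/4\rfloor\ge2$ copies of the following gadget in a cycle. The gadget has vertices $a,b,a',b'$ and edges $aa',bb',ab,ab',a'b$. A further edge $g$ joins $a'$ to the vertex $a$ of the next copy, and an edge $h$ joins $b'$ to the vertex $b$ of the next copy. The values are given in \Cref{tab:gadget}, where $\varepsilon>0$ is small. Each of the remaining $n-4k$ agents is a leaf, attached to any gadget vertex, who values her edge at $1$. All unlisted values are zero.

\begin{table}
\centering
\setlength{\tabcolsep}{6pt}
\renewcommand{\arraystretch}{1.4}
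\begin{tabular}{c|ccccccc}
 & $aa'$ & $bb'$ & $ab$ & $ab'$ & $a'b$ & $g$ & $h$\\ \hline
$a$ & $1+2\varepsilon$ & $0$ & \fbox{$1+\varepsilon$} & \fbox{$1$} & $0$ & $0$ & $0$\\
$b$ & $0$ & $1+2\varepsilon$ & $1+\varepsilon$ & $0$ & \fbox{$1$} & $0$ & $0$\\
$a'$ & \fbox{$2+2\varepsilon$} & $0$ & $0$ & $0$ & $1+\varepsilon$ & \fbox{$1$} & $0$\\
$b'$ & $0$ & \fbox{$2+2\varepsilon$} & $0$ & $1+\varepsilon$ & $0$ & $0$ & \fbox{$1$}
\end{tabular}
\medskip
\caption{One gadget, with the allocation $\Phi$ boxed.}
\label{tab:gadget}
\end{table}

Let $\Phi$ be the boxed allocation, with every leaf receiving her edge. Then $\Pi(\Phi)\ge18^k$. Now let $\Psi$ be an EFX partial allocation, and consider one gadget. We apply the first part of \Cref{lem:basic} three times.
\begin{itemize}
\item If $a$ holds $aa'$, then $a'$ has utility at most $2+\varepsilon<u_{a'}(aa')$. So $a$ holds nothing else.
\item If $a$ holds both $ab$ and $ab'$, then $b$ and $b'$ must each have utility at least $1+\varepsilon$. Each of them needs $bb'$ for this, which is impossible. Together with the previous point, this shows that $a$ holds at most one edge that she values.
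\item If $a'$ holds $aa'$, then $a$ therefore has utility at most $1+\varepsilon<u_a(aa')$. So $a'$ holds nothing else. If $a'$ does not hold $aa'$, her utility is at most $2+\varepsilon$.
\end{itemize}
Thus $u_a(\Psi_a)\le1+2\varepsilon$ and $u_{a'}(\Psi_{a'})\le2+2\varepsilon$. By symmetry, the same bounds hold for $b$ and $b'$. Every leaf has utility at most $1$, so
\[
\Pi(\Psi)\le\big((1+2\varepsilon)^2(2+2\varepsilon)^2\big)^k .
\]
The base tends to $4$ as $\varepsilon\to0$, and $4/18=2/9$. \qed
\end{proof}

The zero values on incident edges are not essential. A violation of EFX is a strict inequality, and there are finitely many partial allocations. So these zeros can be replaced by sufficiently small positive numbers.

Applying \Cref{thm:partial,thm:complete} to an allocation of maximum Nash welfare, and comparing with \Cref{thm:lower}, gives the following. The bound $\sqrt3$ uses $2^{1/4}\gamma=\sqrt3$ for $n\ge4$, and \Cref{thm:complete}(i) for $n\le3$.

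\begin{corollary}\label{cor:price}
For additive graphical instances and every $n$,
\[
\PoF^-(n)\le\gamma\qquad\text{and}\qquad\PoF(n)\le\min\{2^{1/n}\gamma,\ \sqrt3\}.
\]
For $n\ge8$, both prices are at least $\gamma^{4\lfloor n/4\rfloor/n}$. In particular, $\PoF^-(n)=\gamma$ whenever $n\ge8$ is a multiple of $4$, and
\[
\lim_{n\to\infty}\PoF(n)=(9/2)^{1/4}.
\]
\end{corollary}

The conversion does not need an optimal starting point. Barman, Krishnamurthy and Vaish~\cite{BKV} gave a polynomial-time algorithm that, for additive valuations, finds an allocation whose Nash welfare is at least $1/1.45$ of the maximum. Since $1.45\,\gamma<2.12$, starting from its output gives our last result.

\begin{corollary}\label{cor:algorithm}
Consider an additive graphical instance whose maximum Nash welfare is positive. In polynomial time, one can find an EFX allocation of all items but at most one whose Nash welfare is within a factor $2.12$ of the maximum. One can also find a complete EFX allocation within a factor $2.12\cdot2^{1/n}$.
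\end{corollary}

\section{Concluding Remarks}

For additive valuations on simple graphs, the price of EFX with respect to Nash welfare tends to $(9/2)^{1/4}$. We have not determined the price of complete allocations for each fixed $n$. In particular, we do not know whether the factor $2^{1/n}$ in \Cref{cor:price} can be removed. It arises only in the last case of \Cref{thm:complete}, from placing a single edge.

The extremal instance contains triangles and has edges that their two endpoints value differently. It is natural to ask for the exact price on forests, on bipartite graphs, and for symmetric valuations. Another direction is to let an item be valued by more than two agents, while any two agents still share at most one item. \Cref{lem:basic} remains true there, but one award can then have several losers.

\end{document}
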